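\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Her}{\mathcal{H}}
\newcommand{\SOC}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}
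\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\title{Normal cones and determinantal representations of rank-one generated hyperbolicity cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hyperbolicity cone is rank-one generated (ROG) when the generators of its extreme rays have a single nonzero eigenvalue. Second-order cones of dimension four or more show that such a cone need not be a ROG spectrahedral cone. We prove that they are the only obstruction: a ROG hyperbolicity cone is ROG spectrahedral if and only if none of its normal cones is a second-order cone of dimension at least four. The same holds for complex Hermitian matrices, with five in place of four. In both cases the hyperbolic polynomial itself is a definite determinant, whatever its degree and number of variables. The quaternionic analogue fails, even if powers of the polynomial are allowed. As applications, we show that ROG hyperbolicity cones with at most a two-dimensional family of extreme rays are spectrahedral, and we give a sharp bound on the dimension of a ROG hyperbolicity cone.
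\end{abstract}

\section{Introduction}\label{sec:int}

The aim of this paper is to determine which rank-one generated hyperbolicity cones come from real symmetric or complex Hermitian matrices. We begin with some background.

The determinant of a linear pencil of Hermitian matrices that is positive definite somewhere is a hyperbolic polynomial, and its hyperbolicity cone is spectrahedral. A representation of this kind turns a hyperbolic program into a semidefinite program with the same barrier. Helton and Vinnikov showed that one always exists in three variables \cite{HV07}. In more variables, it can happen that no power of the polynomial is such a determinant \cite{Br11}. According to recent preprints, a hyperbolicity cone need not be spectrahedral, or even a projection of a spectrahedral cone \cite{OA1,OA2}. On the positive side, the cones of strictly hyperbolic polynomials \cite{KN26} and of cubics in five variables \cite{Ne26} are spectrahedral. In these two results, the determinant is allowed to contain extra factors. So it is of interest to find geometric conditions on a cone that force its polynomial to be a determinant.

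Ito and Louren\c{c}o \cite{IL23} introduced the \emph{rank-one generated} (ROG) hyperbolicity cones, whose extreme rays all have hyperbolic rank one; see also \cite{GIL24}. In degree $d\geq 3$ they are far from the strictly hyperbolic case, since the polynomial vanishes to order $d-1$ on each extreme ray. The model for this notion is the class of ROG \emph{spectrahedral} cones, which governs the exactness of semidefinite relaxations \cite{Hd16,AKW22} and was classified by Blekherman, Sinn and Velasco \cite{BSV17}. The hyperbolic class is the larger one. The reason given in \cite[Proposition~3.12]{IL23} is that it contains the second-order cones of dimension at least four, which have no ROG spectrahedral representation. This suggests the following question.
\begin{center}
\emph{Are second-order cones the only reason why the two classes differ?}
\end{center}
Looking for second-order cones among the \emph{faces} is not enough, see Example~\ref{ex:corr}. We will show that the answer is yes if one looks among the \emph{normal cones}. For a ROG hyperbolicity cone $\Lambda_+=\Lambda_+(p,e)$, let $\nu(\Lambda_+)+2$ be the largest dimension of a second-order cone that occurs as a normal cone of $\Lambda_+$. We call $\nu(\Lambda_+)$ the \emph{Peirce number}, because for an irreducible symmetric cone it is the Peirce constant of the Jordan algebra. We prove the following results.

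\begin{itemize}
\item Let $\F$ be $\R$ or $\C$. In Theorem~\ref{theo:main} we show that
\[
\Lambda_+ \text{ is ROG spectrahedral over } \F \quad\Longleftrightarrow\quad \nu(\Lambda_+)\leq \dim_\R\F .
\]
When this holds, $p$ is the determinant of a definite pencil of size $\deg p$ over $\F$.
\item The pattern stops at the complex numbers. Theorem~\ref{theo:quat} gives a ROG hyperbolicity cone of degree four with $\nu(\Lambda_+)=4=\dim_\R\HH$ for which no power of $p$ is a definite determinant.
\item In Section~\ref{sec:app} we deduce a classification of the cones with $\nu\leq 1$ and show that $p$ is a definite determinant whenever the extreme rays form a family of dimension at most two. We also prove that $\dim\Lambda_+\leq d+\nu(\Lambda_+)\binom d2$, where $d=\deg p$, with equality exactly for orthants and irreducible symmetric cones.
\end{itemize}

The closest earlier results are of two kinds. The classification in \cite{BSV17} starts from a given matrix representation, whereas here the representation has to be constructed. Kummer, Plaumann and Vinzant \cite{KPV15} and Al Ahmadieh and Vinzant \cite{AV21,AV22} characterized determinantal multiaffine polynomials by a factorization property of their Rayleigh differences. We use their criterion as the last step. The new part is the proof that, for ROG cones, these factorizations of polynomials of degree $2d-2$ are forced by the ranks of certain quadratic forms. The proof is an induction that projects away the tangent space at a smooth extreme ray. It is inspired by the projections from real points in \cite[Section~3]{BSV17} and the tangential projections in \cite{CR06}.

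Section~\ref{sec:prel} fixes notation and collects known facts. Section~\ref{sec:main} introduces the Peirce number and contains the main theorem and the quaternionic example. Applications are given in Section~\ref{sec:app}, and Section~\ref{sec:conc} lists some questions that remain.

\section{Preliminaries}\label{sec:prel}

Throughout, $V$ is a nonzero finite-dimensional real vector space. Let $\cK\subseteq V$ be a closed convex cone, with dual cone $\cK^*\subseteq V^*$. For $z\in\cK$, we write $F(z)$ for the smallest face of $\cK$ containing $z$. The \emph{normal cone} at $z$ is
\[
N(z)\coloneqq\{\ell\in\cK^*\mid \ell(z)=0\},
\]
so the normal cones are the exposed faces of $\cK^*$. By a \emph{second-order cone} we mean a cone linearly isomorphic to $\SOC^m\coloneqq\{(t,u)\in\R\times\R^{m-1}\mid t\geq |u|\}$ for some $m\geq2$. Note that $\SOC^2\cong\R^2_+$.

The letter $\F$ stands for $\R$ or $\C$, and $\Her^m(\F)$ is the real vector space of $m\times m$ Hermitian matrices over $\F$. The rank of a quadratic form $q$ is written $\rk q$. The derivative of a polynomial $p$ in the direction $v$ is $D_vp$.

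\subsection{Hyperbolicity cones}

For the facts recalled here, see \cite{Gar59,Re06}. A form $p$ of degree $d$ on $V$ is \emph{hyperbolic along $e$} if $p(e)>0$ and, for each $v\in V$, there are real numbers $\lambda_i(v)$, the \emph{eigenvalues} of $v$, such that
\begin{equation}\label{eq:eig}
p(e+tv)=p(e)\prod_{i=1}^d(1+t\lambda_i(v)).
\end{equation}
The vectors with nonnegative eigenvalues form the closed convex cone $\Lambda_+=\Lambda_+(p,e)$. Its interior $\Lambda_{++}=\Lambda_{++}(p,e)$ is the connected component of $\{p\neq0\}$ containing $e$. The lineality space of $\Lambda_+$ consists of the vectors whose eigenvalues all vanish, and it equals $\{v\mid D_vp=0\}$. The \emph{rank} of $z\in\Lambda_+$ is its number of nonzero eigenvalues.

Any $u\in\Lambda_{++}$ can replace $e$ without changing the cone or the rank. Moreover, $D_up$ is hyperbolic along $u$ and its open cone contains $\Lambda_{++}$. Applying \eqref{eq:eig} at every point of $\Lambda_{++}$ gives, for $z\in\Lambda_+$,
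\begin{equation}\label{eq:rank}
\rank(z)\leq r\quad\Longleftrightarrow\quad D_z^{r+1}p=0 .
\end{equation}
We put
\begin{equation}\label{eq:inner}
\tr(v)\coloneqq \frac{D_vp(e)}{p(e)},\qquad \langle u,v\rangle_e\coloneqq\tr(u)\tr(v)-\frac{D_uD_vp(e)}{p(e)} .
\end{equation}
By \eqref{eq:eig}, we have $\tr(v)=\sum_i\lambda_i(v)$ and $\|v\|_e^2\coloneqq\langle v,v\rangle_e=\sum_i\lambda_i(v)^2$. Thus $\langle\cdot,\cdot\rangle_e$ is an inner product when $\Lambda_+$ is pointed.

\paragraph{Elements of rank one}
Following \cite{IL23}, we call $\Lambda_+(p,e)$ \emph{ROG} if it is pointed and its extreme rays are generated by elements of rank one. We refer to $d=\deg p$ as the \emph{degree} of the cone.

\begin{proposition}[{Ito and Louren\c{c}o \cite[Propositions 2.4, 2.5, 3.4, 3.5 and Lemma 3.3]{IL23}}]\label{prop:il}
Let $\Lambda_+=\Lambda_+(p,e)$ be ROG of degree $d$.
\begin{enumerate}[$(i)$]
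\item The rank is subadditive on $\Lambda_+$, and points on the relative boundary of $F(z)$ have smaller rank than $z$.
\item Every element of rank one generates an extreme ray.
\item $\Lambda_+$ has a chain of $d+1$ distinct faces.
\item $p$ has minimal degree among the hyperbolic polynomials defining $\Lambda_+$. Hence $p$ is determined by $\Lambda_+$ up to a positive factor.
\end{enumerate}
\end{proposition}

For a ROG cone we write
\[
R=R(\Lambda_+)\coloneqq\{x\in\Lambda_+\mid D_x^2p=0\},\qquad M\coloneqq\{x\in R\mid \tr(x)=1\}.
\]
So $R$ is the union of the extreme rays, and $M$ is a compact semialgebraic set containing one point of each. Points of $M$ have norm one, and therefore \eqref{eq:inner} gives
\begin{equation}\label{eq:dist}
D_xD_{x'}p(e)=\tfrac12\,p(e)\,\|x-x'\|_e^2,\qquad \forall x,x'\in M .
\end{equation}
If $z=x_1+\cdots+x_r$ with $x_i\in R$ and $r\leq d$, then expanding $D_z^r$ and using the homogeneity of $p$ yields
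\begin{equation}\label{eq:polar}
D_{x_1}\cdots D_{x_r}p(v)=\frac1{r!}D_z^rp(v)=\frac1{(d-r)!}D_v^{d-r}p(z),\qquad\forall v\in V.
\end{equation}

The next lemma is standard; for spectrahedral cones see \cite[Section~3.2]{Hd16}.

\begin{lemma}\label{lem:dec}
Let $\Lambda_+$ be ROG and let $z\in\Lambda_+$ have rank $r\geq1$. Then $z$ is a sum of $r$ elements of rank one, the first of which can be chosen on any extreme ray of $F(z)$.
\end{lemma}
\begin{proof}
Let $x$ generate an extreme ray of $F(z)$ and let $t$ be maximal with $z-tx\in F(z)$. Then $0<t<\infty$ and $z-tx$ lies on the relative boundary of $F(z)$. By Proposition~\ref{prop:il}$(i)$ it has rank $r-1$, and we conclude by induction.
\end{proof}

A \emph{frame} is a list $x_1,\ldots,x_d\in R$ with sum $e$. Frames exist by Lemma~\ref{lem:dec}. The form $p(\sum_it_ix_i)$ has degree $d$ and is affine in each $t_i$, so it equals $p(e)t_1\cdots t_d$. In particular, a frame is linearly independent.

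\subsection{Determinantal representations}

A \emph{definite determinantal representation} of $p$ over $\F$ is a linear map $\cA:V\to\Her^d(\F)$ with $\cA(e)\succ0$ and $p=\det\cA$. In that case the eigenvalues of $v$ are those of the matrix $\cA(e)^{-1/2}\cA(v)\cA(e)^{-1/2}$. Hence $\Lambda_+=\{v\mid\cA(v)\succeq0\}$, and the hyperbolic rank agrees with the matrix rank.

We say that a cone is \emph{ROG spectrahedral over $\F$} if it equals $\{v\mid\cA(v)\succeq0\}$ for some $m$ and some linear map $\cA:V\to\Her^m(\F)$ that sends the generators of extreme rays to matrices of rank one. The following observation is the argument behind \cite[Proposition~3.12]{IL23}.

\begin{lemma}\label{lem:spec}
A ROG hyperbolicity cone $\Lambda_+(p,e)$ is ROG spectrahedral over $\F$ if and only if $p$ has a definite determinantal representation over $\F$.
\end{lemma}
\begin{proof}
Sufficiency was noted above. Conversely, let $\cA$ be a ROG spectrahedral representation. Since $e$ is an interior point, $\ker\cA(e)\subseteq\ker\cA(v)$ for all $v$. After removing this common kernel, we have $\cA(e)\succ0$. Then $\Lambda_+$ is ROG with respect to both $p$ and $\det\cA$, and Proposition~\ref{prop:il}$(iv)$ shows that the two agree after scaling $\cA$.
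\end{proof}

\paragraph{Rayleigh differences}
The \emph{Rayleigh difference} of $p$ in the directions $x,x'$ is
\[
\Delta_{x,x'}p\coloneqq D_xp\cdot D_{x'}p-p\cdot D_xD_{x'}p .
\]
For coordinate directions we write $\Delta_{ij}$. A real polynomial is an \emph{$\F$-square} if it equals $g\bar g$ for a polynomial $g$ with coefficients in $\F$, where the bar conjugates the coefficients. The $\F$-squares form a closed subset of the forms of a given degree, because a bound on $g\bar g$ gives a bound on $g$.

\begin{theorem}[{\cite{KPV15} and \cite[Theorem~3.5]{AV21} for $\R$; \cite[Corollary~5.4]{AV22} for $\C$}]\label{theo:av}
Let $P\in\R[t_1,\ldots,t_n]$ have degree at most one in each variable, and suppose that the coefficient of $t_1\cdots t_n$ is $1$. Then $P=\det(\Diag(t)+A)$ for some $A\in\Her^n(\F)$ if and only if every $\Delta_{ij}P$ is an $\F$-square.
\end{theorem}

We will need this in the following form.

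\begin{corollary}\label{cor:av}
Let $\Lambda_+(p,e)$ be ROG. If $\Delta_{x,x'}p$ is an $\F$-square for all $x,x'\in R$, then $p$ has a definite determinantal representation over $\F$.
\end{corollary}
\begin{proof}
Assume that $p(e)=1$. Extend a frame $x_1,\ldots,x_d$ to a basis $x_1,\ldots,x_n$ of $V$ contained in $R$, and regard $p$ as a polynomial in the corresponding coordinates. Let
\[
P(t)\coloneqq t_{d+1}\cdots t_n\;p(t_1,\ldots,t_d,-1/t_{d+1},\ldots,-1/t_n).
\]
Substituting $-1/t_k$ for $t_k$ and multiplying by $t_k$ leaves $\Delta_{ij}$ ($i\neq j$) unchanged if $k\in\{i,j\}$. Otherwise it turns $\Delta_{ij}$ into $t_k^2\Delta_{ij}(\ldots,-1/t_k,\ldots)$. Either way $\F$-squares go to $\F$-squares, so Theorem~\ref{theo:av} gives $P=\det(\Diag(t)+A)$. Write $A=\begin{psmallmatrix}A_1&B\\B^*&A_2\end{psmallmatrix}$ with $A_1$ of size $d$.

In $P$, the coefficient of $t_{d+1}\cdots t_n$ is $t_1\cdots t_d$, and the coefficient of $t_1\cdots t_d$ is $t_{d+1}\cdots t_n$. Hence the Hermitian matrices $A_1$ and $A_2$ are nilpotent, so they vanish. Taking a Schur complement gives
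\[
p=\det\big(\Diag(t_1,\ldots,t_d)+B\Diag(t_{d+1},\ldots,t_n)B^*\big),
\]
and this pencil is the identity matrix at $e$.
\end{proof}

\section{ROG hyperbolicity cones, normal cones and determinants}\label{sec:main}

We first describe the normal cones of a ROG cone. Then we study the cone near a smooth extreme ray, which provides the inductive step for the main theorem.

\subsection{Contractions and the Peirce number}

The tangent cones of a hyperbolicity cone are again hyperbolicity cones \cite{SC23}. We need the case of a point of rank one, together with the fact that the ROG property is inherited. We identify polynomials on a quotient $V/T$ with polynomials on $V$ that are invariant under translation by $T$.

\begin{lemma}[Contraction]\label{lem:contr}
Let $\Lambda_+(p,e)$ be ROG of degree $d\geq2$ and let $x\in R\setminus\{0\}$. Put $f\coloneqq D_xp$ and $T\coloneqq\{v\mid D_vf=0\}$, and let $\pi:V\to V/T$ be the quotient map.
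\begin{enumerate}[$(i)$]
\item $f$ is hyperbolic along $e$ and $\Lambda_{++}(f,e)=\Lambda_{++}+\R x$.
\item The cone $\Lambda_+/x\coloneqq\pi(\Lambda_+(f,e))$ is ROG with respect to $f$, and $R(\Lambda_+/x)=\cl\pi(R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ Since $x$ has rank one, \eqref{eq:eig} shows that $f>0$ on $\Lambda_{++}$. Also, $f$ is the limit as $\varepsilon\downarrow0$ of the polynomials $D_{x+\varepsilon e}p$, which are hyperbolic along $e$. By continuity of roots, $f$ is hyperbolic along $e$. As $D_xf=0$, the polynomial $f$ is positive on the connected set $\Lambda_{++}+\R x$, which gives ``$\supseteq$''.

Conversely, let $z\in\Lambda_{++}(f,e)$. Then $f(z+se)>0$ for all $s\geq0$, and $p(z+se)>0$ for all large $s$. So, for $t$ large enough,
\[
p(z+tx+se)=p(z+se)+tf(z+se)>0,\qquad\forall s\geq0 .
\]
This says that all eigenvalues of $z+tx$ are positive.

$(ii)$ The lineality space of $\Lambda_+(f,e)$ is $T$, so $\Lambda_+/x$ is a pointed hyperbolicity cone. Let $S\coloneqq\cl\pi(R)\subseteq\Lambda_+/x$. Every $w\in S$ satisfies $D_w^2f=0$ and hence has rank at most one. Since $S$ is a closed union of rays in a pointed closed cone, its convex hull is closed. This hull contains $\pi(\Lambda_{++})$, which is the interior of $\Lambda_+/x$ by $(i)$, so it equals $\Lambda_+/x$. Therefore $S$ contains every extreme ray and $\Lambda_+/x$ is ROG. By Proposition~\ref{prop:il}$(ii)$, $S$ contains every element of rank one.
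\end{proof}

\begin{definition}[Peirce number]
Let $\Lambda_+$ be ROG of degree $d\geq2$. Its \emph{Peirce number} $\nu(\Lambda_+)$ is the largest $m\geq0$ such that some normal cone of $\Lambda_+$ is linearly isomorphic to $\SOC^{m+2}$. If $d=1$, we put $\nu(\Lambda_+)\coloneqq0$.
\end{definition}

The next result shows that $\nu$ is well defined and tells us how to compute it.

\begin{proposition}\label{prop:nu}
Let $\Lambda_+(p,e)$ be ROG of degree $d\geq2$.
\begin{enumerate}[$(i)$]
\item $N(z)$ is a second-order cone if and only if $\rank(z)=d-2$.
\item $\nu(\Lambda_+)+2=\max\{\rk(D_{x_1}\cdots D_{x_{d-2}}p)\mid x_1,\ldots,x_{d-2}\in R\}$.
\item $\nu(\Lambda_+/x)\leq\nu(\Lambda_+)$ for every $x\in R\setminus\{0\}$.
\item $\nu(\Lambda_+)\leq\dim M$, where $\dim M$ is the dimension of $M$ as a semialgebraic set.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $0\leq r<d$ and let $x_1,\ldots,x_r\in R$ be such that $q\coloneqq D_{x_1}\cdots D_{x_r}p\neq0$. By \eqref{eq:rank} and \eqref{eq:polar}, $z\coloneqq x_1+\cdots+x_r$ has rank $r$. By Lemma~\ref{lem:dec}, every boundary point of $\Lambda_+$ arises in this way.

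Since $q\neq0$, we can contract by the images of $x_1,\ldots,x_r$ in turn. By Lemma~\ref{lem:contr}, $q$ is hyperbolic and
\[
\Lambda_{++}(q,e)=\Lambda_{++}+\R x_1+\cdots+\R x_r.
\]
Moreover, the quotient $\cK$ of $\Lambda_+(q,e)$ by its lineality space is ROG of degree $d-r$. An element of $\Lambda_+^*$ vanishes at $z$ if and only if it vanishes at every $x_i$. Hence
\[
N(z)=\Lambda_+(q,e)^*\cong\cK^* .
\]
If $d-r=1$, this is a ray. If $d-r\geq3$, then $\cK$ has a chain of four faces, so neither $\cK$ nor $\cK^*$ is a second-order cone. If $d-r=2$, then $\cK$ has dimension at least two and is defined by a nondegenerate hyperbolic quadratic form. Thus $\cK\cong\cK^*\cong\SOC^{\rk q}$. This proves $(i)$ and $(ii)$.

Item $(iii)$ is trivial for $d=2$. For $d\geq3$ it follows from $(ii)$, because $\pi(R)$ is dense in $R(\Lambda_+/x)$ and an upper bound on $\rk$ persists under limits.

For $(iv)$, choose $z$ with $\cK\cong\SOC^{\nu+2}$. The set $R(\cK)$ is the boundary of $\cK$ and has dimension $\nu+1$. By Lemma~\ref{lem:contr}$(ii)$, it is the closure of a linear image of $R$, and $R$ has dimension $\dim M+1$.
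\end{proof}

\begin{example}[Symmetric cones]\label{ex:sym}
Symmetric cones are ROG with respect to the Jordan determinant \cite[Proposition~3.8]{IL23}. Suppose that the irreducible factors have ranks $d_k$ and Peirce constants $a_k$, where $a_k\coloneqq0$ if $d_k=1$. The $k$-th factor has dimension $d_k+a_k\binom{d_k}2$, see \cite[Chapter~IV]{FK94}. The normal cone at a point of rank $d-2$ is a face of rank two. It is $\SOC^{a_k+2}$ if it lies in the $k$-th factor and $\R^2_+$ if it meets two factors. Hence $\nu=\max_ka_k$. In particular, positive semidefinite matrices of size at least two over $\R$, $\C$ and $\HH$ have Peirce numbers $1$, $2$ and $4$.
\end{example}

\subsection{Smooth extreme rays}

We call $x\in M$ \emph{smooth} if some neighbourhood of $x$ in $M$ is a $C^\infty$ submanifold of $V$, possibly of dimension zero. Smooth points are dense in $M$. Indeed, take a semialgebraic stratification of $M$ \cite[Section~9.1]{BCR98} and an open set $O$ meeting $M$. Among the strata that meet $O$, choose one of largest dimension. Its points in $O$ lie in the closure of no other stratum, so they are smooth.

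In this subsection, $\Lambda_+(p,e)$ is ROG of degree $d\geq2$, the point $x\in M$ is smooth, and $Y\subseteq V$ is the tangent space of $M$ at $x$. We keep the notation $f$, $T$ and $\pi$ from Lemma~\ref{lem:contr}.

\begin{lemma}\label{lem:smooth}
We have $T=\R x+Y$. Furthermore, there is a homogeneous quadratic map $H:Y\to V/T$ with values in $R(\Lambda_+/x)$ such that
\begin{equation}\label{eq:H}
D_y^2p=-2D_{H(y)}f,\qquad\forall y\in Y.
\end{equation}
\end{lemma}
\begin{proof}
Near $x$, the set $M$ has a parametrization $\gamma(y)=x+y+h(y)+O(\|y\|_e^3)$, where $y\in Y$ and $h:Y\to V$ is quadratic. For small $s\in\R$,
\[
0=D^2_{\gamma(sy)}p=2s\,D_yf+s^2\big(D_y^2p+2D_{h(y)}f\big)+O(s^3).
\]
The linear term shows that $Y\subseteq T$, and clearly $x\in T$. The quadratic term gives \eqref{eq:H} with $H\coloneqq\pi\circ h$. Also,
\[
H(y)=\lim_{s\to0}s^{-2}\pi(\gamma(sy))\in\cl\pi(R)=R(\Lambda_+/x).
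\]

It remains to show that every $\varphi\in V^*$ vanishing on $\R x+Y$ also vanishes on $T$. The ratio $|\varphi(x')|/\|x'-x\|_e^2$ is bounded for $x'\in M\setminus\{x\}$. Near $x$ this follows from the parametrization, and elsewhere from compactness. Let $\ell(v)\coloneqq D_vf(e)$. By \eqref{eq:dist}, there is $c>0$ such that both functionals $c\ell\pm\varphi$ are nonnegative on $M$.

Since $M$ generates $\Lambda_+$, they are nonnegative on $\Lambda_+$. They vanish at $x$, so they are nonnegative on $\cl(\Lambda_++\R x)=\Lambda_+(f,e)$. This cone contains the subspace $T$. Hence both functionals vanish on $T$, and so does $\varphi$.
\end{proof}

The next lemma is the only place where the bound on the Peirce number is really used.

\begin{lemma}\label{lem:lift}
Suppose that $\nu(\Lambda_+)\leq\dim_\R\F$ and that $\cB:V/T\to\Her^{d-1}(\F)$ is a definite determinantal representation of $f$. Then there is an $\R$-linear map $\xi:Y\to\F^{d-1}$ such that $\cB(H(y))=\xi(y)\xi(y)^*$ for all $y\in Y$.
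\end{lemma}
\begin{proof}
The entries of $G(y)\coloneqq\cB(H(y))$ are quadratic forms in $y$. By Lemma~\ref{lem:smooth}, $G(y)$ is positive semidefinite of rank at most one for every $y$. We may assume that $G\neq0$, so that $G$ has rank one over the field $\F(y)$.

Divide a nonzero column of $G$ by the greatest common divisor of its entries, and call the result $\eta$. By unique factorization, every polynomial vector proportional to $\eta$ is a polynomial multiple of $\eta$. Thus $G=\eta\zeta^*$ for a polynomial vector $\zeta$. Since $G=G^*=\zeta\eta^*$, the vector $\zeta$ is itself a polynomial multiple of $\eta$. Therefore
\[
G=\rho\,\eta\eta^*,
\]
where $\rho$ is a nonnegative real form and $\deg\rho+2\deg\eta=2$. If $\eta$ is linear, we take $\xi\coloneqq\sqrt\rho\,\eta$.

Otherwise, $\eta$ is constant and $\rho$ is a positive semidefinite quadratic form. The map $\cB$ is injective by the definition of $T$. So $H(y)=\rho(y)\pi(w)$ for some fixed $w\in V\setminus T$. The form $D_wf$ is nonzero of degree $d-2$ and $R$ spans $V$, so there are $x_1,\ldots,x_{d-2}\in R$ with
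\[
\kappa\coloneqq D_{x_1}\cdots D_{x_{d-2}}D_wf\neq0 .
\]
Let $q\coloneqq D_{x_1}\cdots D_{x_{d-2}}p$ and $b(u,v)\coloneqq D_uD_vq$. By Lemma~\ref{lem:smooth}, for all $y\in Y$ we have
\[
b(x,x)=b(x,y)=0,\qquad b(x,w)=\kappa,\qquad b(y,y)=-2\kappa\rho(y).
\]
Hence the Gram matrix of $b$ on $x$, $w$ and a basis of $Y$ has rank $2+\rk\rho$. Proposition~\ref{prop:nu}$(ii)$ now gives $\rk\rho\leq\nu(\Lambda_+)\leq\dim_\R\F$. So $\rho=|\mu|^2$ for an $\R$-linear map $\mu:Y\to\F$, and we take $\xi\coloneqq\mu\,\eta$.
\end{proof}

\begin{proposition}\label{prop:square}
Under the assumptions of Lemma~\ref{lem:lift}, $\Delta_{x,x'}p$ is an $\F$-square for every $x'\in M$.
\end{proposition}
\begin{proof}
Since $\Delta_{x,x}p=f^2$, we may assume that $x'\neq x$. Put $f'\coloneqq D_{x'}f$, which is nonzero by \eqref{eq:dist}, and write
\[
\Delta\coloneqq\Delta_{x,x'}p=f\,D_{x'}p-p\,f' .
\]
Because $D_{x'}^2p=0$, both $f'$ and $\Delta$ are invariant under translation by $x'$, and $f(z+tx')=f(z)+tf'(z)$. Therefore the rational map
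\[
w(z)\coloneqq z-\frac{f(z)}{f'(z)}\,x'
\]
satisfies
\begin{equation}\label{eq:w}
f(w(z))=0,\qquad \Delta(z)=-p(w(z))\,f'(w(z)).
\end{equation}
The plan is to express $-p(w(z))$ as a derivative of $f$ in a direction of rank one.

\emph{Step 1: a Zariski dense set.}
Let $\Sigma$ be the set of sums of $d-2$ elements of $R$, with $\Sigma=\{0\}$ if $d=2$. We claim that
\[
Z\coloneqq\Sigma+T+\R x'
\]
is Zariski dense in $V$. Let $\Omega\coloneqq\Lambda_{++}(f,e)$. A boundary point of $\Lambda_+/x$ has rank at most $d-2$. By Lemmas~\ref{lem:dec} and \ref{lem:contr}$(ii)$, it is a limit of points of $\pi(\Sigma)$. Thus the boundary of $\Omega$ lies in $\cl(\Sigma+T)$.

Next, $\pi(x')$ has rank one, so $f'>0$ on $\Omega$. For $z\in\Omega$, the point $w(z)$ is then the first zero of $f$ on the ray $\{z-tx'\mid t\geq0\}$, and so it lies on the boundary of $\Omega$. Hence the open set $\Omega$ is contained in $\cl Z$, which proves the claim.

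\emph{Step 2: a formula for $\Delta$ on $Z$.}
Consider the quadratic form on $Y$ given by
\[
Q_z(u)\coloneqq D_{H(u)}f(w(z)).
\]
Its coefficients are rational functions of $z$. We write $Q_z(\cdot,\cdot)$ for the symmetric bilinear form with $Q_z(u,u)=Q_z(u)$.

Let $z\in Z$ with $f'(z)\neq0$. By Lemma~\ref{lem:smooth}, we can write $z=v+y+sx+tx'$ with $v\in\Sigma$ and $y\in Y$. As $\rank(v)\leq d-2$, we have $D_v^{d-1}p=0$. By homogeneity, $p$ and all its first derivatives vanish at $v$. In particular $f(v+y+sx)=f(v)=0$, so
\[
w(z)=v+y+sx .
\]
For $u\in Y$, equation \eqref{eq:H} gives $D_u^3p=-2D_{H(u)}D_uf=0$. So Taylor's formula at $v$ yields
\[
p(v+u+sx)=p(v+u)+sf(v+u)=\tfrac12D_u^2p(v)=-D_{H(u)}f(v)=-Q_z(u).
\]
Evaluating and differentiating this identity at $u=y$, we obtain
\begin{align}
p(w(z))&=-Q_z(y),\label{eq:val}\\
D_up(w(z))&=-2Q_z(y,u),\qquad\forall u\in Y.\label{eq:lin}
\end{align}

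\emph{Step 3: a rational choice of $y$.}
We view \eqref{eq:lin} as a finite linear system in the unknown $y$, with coefficients in the field $\R(z)$. If it had no solution over $\R(z)$, some rational combination of its equations would read $0=1$. The system would then be unsolvable for all $z$ in a nonempty Zariski open set, contradicting Steps 1 and 2. So it has a rational solution $\hat y(z)$.

For fixed $z$, two solutions of \eqref{eq:lin} differ by an element of the kernel of $Q_z$, so $Q_z$ takes the same value on both. By \eqref{eq:w} and \eqref{eq:val}, the identity
\begin{equation}\label{eq:key}
\Delta(z)=D_{H(\hat y(z))}f(w(z))\cdot D_{x'}f(w(z))
\end{equation}
holds at all points of $Z$ where $w$ and $\hat y$ are defined. Hence it holds in $\R(z)$.

\emph{Step 4: the factorization.}
Write $\cB(\pi(x'))=\theta\theta^*$ with $\theta\in\F^{d-1}$, and let $\hat\xi(z)\coloneqq\xi(\hat y(z))$, where $\xi$ is as in Lemma~\ref{lem:lift}. Since $f(w(z))=0$, the Hermitian matrix $C(z)\coloneqq\adj\cB(\pi(w(z)))$ has rank at most one. By Jacobi's formula for the derivative of a determinant, \eqref{eq:key} becomes
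\[
\Delta=(\hat\xi^*C\hat\xi)(\theta^*C\theta)=(\hat\xi^*C\theta)\,\overline{(\hat\xi^*C\theta)} .
\]
Write the rational function $\hat\xi^*C\theta$ as $a/b$ with $a,b\in\F[z]$ coprime. Then $b\bar b\Delta=a\bar a$, so $b$ divides $\bar a$. Thus $a=\bar b g$ for a polynomial $g$, and $\Delta=g\bar g$.
\end{proof}

\subsection{Determinantal representations of ROG hyperbolicity cones}

We can now answer the question from the introduction.

\begin{theorem}[Second-order cones are the only obstruction]\label{theo:main}
Let $\Lambda_+=\Lambda_+(p,e)$ be a ROG hyperbolicity cone and let $\F$ be $\R$ or $\C$. The following are equivalent.
\begin{enumerate}[$(i)$]
\item $\Lambda_+$ is ROG spectrahedral over $\F$.
\item $p$ has a definite determinantal representation over $\F$.
\item $\nu(\Lambda_+)\leq\dim_\R\F$. That is, no normal cone of $\Lambda_+$ is a second-order cone of dimension at least $4$ if $\F=\R$, or at least $5$ if $\F=\C$.
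\end{enumerate}
\end{theorem}
\begin{proof}
Items $(i)$ and $(ii)$ are equivalent by Lemma~\ref{lem:spec}. All three items hold when $d=\deg p=1$, so let $d\geq2$.

$(ii)\Rightarrow(iii)$. Let $p=\det\cA$, and let $x_1,\ldots,x_{d-2}\in R$ be such that $q\coloneqq D_{x_1}\cdots D_{x_{d-2}}p\neq0$. For $z\coloneqq\sum_ix_i$, the kernel of $\cA(z)$ has dimension two. By \eqref{eq:polar}, $q(v)$ is the coefficient of $t^2$ in $\det\cA(z+tv)$. This is a constant multiple of the determinant of the compression of $\cA(v)$ to $\ker\cA(z)$. So $\rk q\leq\dim\Her^2(\F)=2+\dim_\R\F$, and Proposition~\ref{prop:nu}$(ii)$ applies.

$(iii)\Rightarrow(ii)$. We use induction on $d$. Let $x\in M$ be smooth. By Lemma~\ref{lem:contr} and Proposition~\ref{prop:nu}$(iii)$, the cone $\Lambda_+/x$ is ROG of degree $d-1$ and satisfies $(iii)$. Hence $D_xp$ has a definite determinantal representation over $\F$. By Proposition~\ref{prop:square}, $\Delta_{x,x'}p$ is an $\F$-square for every $x'\in M$.

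Smooth points are dense in $M$ and the $\F$-squares form a closed set, so the same holds for all $x,x'\in M$. By scaling, it holds for all $x,x'\in R$. Corollary~\ref{cor:av} completes the proof.
\end{proof}

The rank function of a hyperbolic polynomial defines a matroid on every finite subset of $R$ \cite{Br11}, and passing to $\Lambda_+/x$ corresponds to matroid contraction. From this point of view, Theorem~\ref{theo:main} resembles Tutte's theorem that a matroid is binary exactly when no minor is a line with four points \cite{Tu58}. However, the obstruction need not be visible on any face.

\begin{example}[Faces do not detect the obstruction]\label{ex:corr}
Let $\Lambda_+$ be the cone of positive semidefinite matrices in $\Her^3(\C)$ whose three diagonal entries are equal. The smallest face containing a matrix of rank $r$ has dimension at least $r^2-2$, so $\Lambda_+$ is ROG with respect to the determinant.

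Every plane in $\C^3$ contains a nonzero vector $u$ with $u_1=0$, and then $uu^*\notin\Lambda_+$. Hence each face of rank two is a section of $\SOC^4$ by a proper subspace. So every face other than $\Lambda_+$ is $\{0\}$, a ray, $\SOC^2$ or $\SOC^3$, and these are all ROG spectrahedral over $\R$. On the other hand, $\dim\Lambda_+=7>\dim\Her^3(\R)$, so $\Lambda_+$ is not ROG spectrahedral over $\R$. By Theorem~\ref{theo:main}, its Peirce number is $2$.
\end{example}

\begin{remark}
The implication $(iii)\Rightarrow(ii)$ fails without the ROG assumption. Hyperbolic forms have nonempty interior in the space of forms \cite{Nu68}, so there is a hyperbolic cubic in five variables whose complex projective hypersurface is smooth. None of the normal cones of its hyperbolicity cone is a second-order cone. Yet it is not the determinant of a $3\times3$ pencil, since matrices of corank two have codimension four and would produce a singular point.
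\end{remark}

\subsection{The quaternionic case}

In view of Example~\ref{ex:sym} and Theorem~\ref{theo:main}, one might expect every cone with $\nu\leq4$ to be ROG spectrahedral over the quaternions $\HH$. This is false. To see it, we glue two copies of the $3\times3$ quaternionic positive semidefinite cone along a face $\SOC^6$, reversing the orientation of that face. This amounts to applying the Siegel cone construction twice, see \cite[Section~8]{Gu97}.

For $A=(a_1,a_2,a)\in\R\times\R\times\HH$, let $q(A)\coloneqq a_1a_2-|a|^2$ and
\[
b(A,A')\coloneqq q(A+A')-q(A)-q(A')=a_1a_2'+a_2a_1'-2\re(a\overline{a'}).
\]
Put $I\coloneqq(1,1,0)$ and $L\coloneqq\Lambda_+(q,I)\cong\SOC^6$. The two quadratic maps
\[
h_+(u)\coloneqq(|u_1|^2,|u_2|^2,u_1\bar u_2),\qquad h_-(v)\coloneqq(|v_1|^2,|v_2|^2,v_2\bar v_1)
\]
send $\HH^2$ onto the boundary of $L$. On the $24$-dimensional space of tuples $(A,r,u,s,v)$ with $r,s\in\R$ and $u,v\in\HH^2$, we define $e\coloneqq(I,1,0,1,0)$ and
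\begin{equation}\label{eq:quartic}
p\coloneqq rs\,q(A)-s\,b(A,h_+(u))-r\,b(A,h_-(v))+b(h_+(u),h_-(v)).
\end{equation}

\begin{theorem}\label{theo:quat}
The quartic \eqref{eq:quartic} is hyperbolic along $e$, its cone $\Lambda_+$ is ROG, and $\nu(\Lambda_+)=4$. No power of $p$ has a definite determinantal representation over $\R$. In particular, $\Lambda_+$ is not ROG spectrahedral over $\HH$.
\end{theorem}
\begin{proof}
For $rs\neq0$ we have
\begin{equation}\label{eq:schur}
p=rs\,q(\tilde A),\qquad\text{where } \tilde A\coloneqq A-h_+(u)/r-h_-(v)/s .
\end{equation}
Let $z$ be a real point and let $t\in\C$ have positive imaginary part. At $z+te$, the imaginary part of $\tilde A$ is a positive multiple of $I+h_+(u)/|r+t|^2+h_-(v)/|s+t|^2$. This is an interior point of $L$, and $q$ is hyperbolic along it. So $p(z+te)\neq0$, which shows that $p$ is hyperbolic along $e$.

\emph{The cone is ROG.}
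Let $U$ be the set where $r>0$, $s>0$ and $\tilde A$ is interior to $L$. It is open and connected, it contains $e$, and $p>0$ on it. At a boundary point of $U$ with $r,s>0$, we have $p=0$ by \eqref{eq:schur}. On $U$ we have $|u|^2\leq r(a_1+a_2)$, so a boundary point with $r=0$ has $u=0$, and again $p=0$. The case $s=0$ is the same. Hence $\Lambda_+=\cl U$.

Let $S\subseteq\cl U$ be the set of points of the form
\[
(h_+(u),c^2,cu,0,0)\quad\text{or}\quad(h_-(u),0,0,c^2,cu),\qquad c\in\R,\ u\in\HH^2 .
\]
For such a point $x$, direct substitution gives $p(e+tx)=1+t(c^2+|u|^2)$. So $x$ has rank at most one, and $\{x\in S\mid\tr(x)=1\}$ is a compact set generating $S$. The convex hull of $S$ is therefore a closed pointed cone. It contains $U$, because
\[
(A,r,u,s,v)=(h_+(u)/r,r,u,0,0)+(h_-(v)/s,0,0,s,v)+(\tilde A,0,0,0,0)
\]
and $\tilde A$ is a sum of two boundary points of $L$. Thus $\Lambda_+$ is ROG and $R=S$.

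\emph{The Peirce number.}
Let $x_0\coloneqq(0,1,0,0,0)$. The cubic $D_{x_0}p=s\,q(A)-b(A,h_-(v))$ is the Jordan determinant of $\Her^3(\HH)$ in suitable coordinates. By Example~\ref{ex:sym}, $\nu(\Lambda_+/x_0)=4$. So $\nu(\Lambda_+)\geq4$, and $\rk(D_{x'}D_{x_0}p)\leq6$ for all $x'\in R$.

For $u_0\in\HH^2$, there is a linear bijection that replaces $u$ by $u+ru_0$ and fixes $r$, $s$, $v$ and $\tilde A$. There is also one that conjugates $a$ and exchanges $(r,u)$ with $(s,v)$. These maps preserve $p$ and $U$, and they move the ray $\R_+x_0$ through a dense subset of $R$. Hence $\rk(D_{x'}D_xp)\leq6$ for all $x,x'\in R$, and $\nu(\Lambda_+)=4$.

\emph{No power is a determinant.}
If a power of $p$ has a definite determinantal representation over $\R$, then $\Delta_{x,x'}p$ is a sum of squares for all $x,x'\in\Lambda_+$, see \cite[Section~4]{KPV15}. For the coordinate directions of $r$ and $s$, the Rayleigh difference is
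\[
b(A,h_+(u))\,b(A,h_-(v))-q(A)\,b(h_+(u),h_-(v)).
\]
Setting $A=I$ and $(\alpha,\beta,\gamma,\delta)\coloneqq(u_1,\bar u_2,v_1,-\bar v_2)$ turns it into
\[
\Phi=|\alpha|^2|\gamma|^2+|\beta|^2|\delta|^2-2\re(\alpha\beta\gamma\delta).
\]
Suppose that $\Phi$ is a sum of squares and let $g^2$ be one of the summands. Then $g$ is real bilinear in $(\alpha,\beta)$ and $(\gamma,\delta)$, and it vanishes wherever $\Phi$ does. The zeros with $\beta=\gamma=0$ and those with $\alpha=\delta=0$ show that $g=g_1(\alpha,\gamma)-g_2(\beta,\delta)$ with $g_1,g_2$ bilinear.

Also, $\Phi$ vanishes at unit quaternions with $\alpha\beta\gamma\delta=1$. So for all unit $\alpha,\beta,\gamma$,
\begin{equation}\label{eq:g}
g_1(\alpha,\gamma)=g_2\big(\beta,(\alpha\beta\gamma)^{-1}\big)=g_1(\alpha\beta\gamma\beta^{-1},1).
\end{equation}
Take $\gamma=\mathbf i$, first with $\beta=1$ and then with $\beta=\mathbf j$. This gives $g_1(\alpha\mathbf i,1)=-g_1(\alpha\mathbf i,1)$, so $g_1(\cdot,1)=0$. By \eqref{eq:g}, $g_1=0$ and $g_2=0$. Thus every summand vanishes, although $\Phi\neq0$. This is a contradiction.

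Finally, suppose that $\Lambda_+$ were ROG spectrahedral over $\HH$. The proof of Lemma~\ref{lem:spec} would show that $p$ is the Jordan determinant of a definite quaternionic pencil. Then $p^4$ would be the determinant of the underlying real symmetric pencil, which we have just excluded.
\end{proof}

\section{Applications}\label{sec:app}

We give two uses of the Peirce number. The first relies on Theorem~\ref{theo:main}, while the second is valid for every value of $\nu$.

\subsection{Cones with a small Peirce number}

For a real projective scheme $X\subseteq\mathbb P^{d-1}$, let $\cK_X\subseteq\Her^d(\R)$ be the convex cone generated by the matrices $uu^T$ with $[u]\in X(\R)$. We call $X$ \emph{admissible} if it is reduced, lies in no hyperplane, has Zariski dense real points and is $2$-regular in the sense of Castelnuovo and Mumford. Such schemes are linearly joined unions of varieties of minimal degree.

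By \cite[Corollary~2.8 and Theorem~3.12]{BSV17}, the cones $\cK_X$ with $X$ admissible are exactly the ROG linear sections of the real positive semidefinite cone that contain a positive definite matrix. With Theorem~\ref{theo:main}, this becomes a classification of hyperbolicity cones.

\begin{corollary}\label{cor:class}
Up to linear isomorphism, the ROG hyperbolicity cones of degree $d$ with $\nu\leq1$ are exactly the cones $\cK_X$ with $X\subseteq\mathbb P^{d-1}$ admissible.
\end{corollary}

When there are few extreme rays, the condition on the normal cones holds automatically.

\begin{corollary}[Curves and surfaces of extreme rays]\label{cor:low}
Let $\Lambda_+(p,e)$ be ROG.
\begin{enumerate}[$(i)$]
\item If $\dim M\leq1$, then $p$ has a definite determinantal representation over $\R$. Moreover, $\Lambda_+\cong\cK_X$ for a linearly joined union $X$ of points and rational normal curves.
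\item If $\dim M\leq2$, then $p$ has a definite determinantal representation over $\C$. In particular, $\Lambda_+$ is spectrahedral.
\end{enumerate}
\end{corollary}
\begin{proof}
The representations exist by Proposition~\ref{prop:nu}$(iv)$ and Theorem~\ref{theo:main}. In case $(i)$, Corollary~\ref{cor:class} gives $\Lambda_+\cong\cK_X$ with $X$ admissible. The map $[u]\mapsto\R_+uu^T$ embeds $X(\R)$ in the set of extreme rays, so $\dim X\leq1$. The varieties of minimal degree of dimension at most one are points and rational normal curves, including lines.
\end{proof}

The cones $\SOC^4$ and $\SOC^5$ show that neither bound on $\dim M$ can be raised without losing the determinantal representation.

\subsection{The dimension of a ROG hyperbolicity cone}

If $\nu\in\{1,2\}$, Theorem~\ref{theo:main} embeds $V$ in a matrix space of dimension $d+\nu\binom d2$. The resulting inequality remains true when no such matrix space is available. A bound of the same shape, also with a Jordan-algebraic equality case, was recently obtained by Wei \cite{We26}. There the parameter comes from a completely monotone power of $p$ rather than from the normal cones.

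\begin{theorem}\label{theo:dim}
Let $\Lambda_+(p,e)$ be ROG of degree $d$, with Peirce number $\nu$. Then
\[
\dim\Lambda_+\leq d+\nu\binom d2 .
\]
Equality holds if and only if $\Lambda_+$ is linearly isomorphic to $\R^d_+$ or to an irreducible symmetric cone.
\end{theorem}
\begin{proof}
Assume that $p(e)=1$ and fix a frame $x_1,\ldots,x_d$. For all $i$ and all $i<j$, define
\[
\ell_i\coloneqq\Big(\prod_{k\neq i}D_{x_k}\Big)p,\qquad q_{ij}\coloneqq\Big(\prod_{k\neq i,j}D_{x_k}\Big)p,\qquad Q_{ij}\coloneqq\ell_i\ell_j-q_{ij}.
\]
Then $\ell_i(x_k)=\delta_{ik}$ and $D_{x_k}Q_{ij}=0$ for all $k$. So $q_{ij}$ is the direct sum of the form $\ell_i\ell_j$ on the span of the frame and the form $-Q_{ij}$ on $\bigcap_k\ker\ell_k$. Being hyperbolic, $q_{ij}$ has exactly one positive eigenvalue. Hence $Q_{ij}$ is positive semidefinite, and $\rk Q_{ij}=\rk q_{ij}-2\leq\nu$. Write $Q_{ij}=|g_{ij}|^2$ with $g_{ij}:V\to\R^\nu$ linear.

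Let $e'=\sum_it_ix_i$ with all $t_i>0$. Since $p$ is affine along each $x_i$,
\[
\frac{p(e'+\tau v)}{p(e')}=1+\tau\sum_i\frac{\ell_i(v)}{t_i}+\tau^2\sum_{i<j}\frac{q_{ij}(v)}{t_it_j}+O(\tau^3).
\]
By \eqref{eq:inner}, this gives
\begin{equation}\label{eq:norm}
\|v\|_{e'}^2=\sum_i\frac{\ell_i(v)^2}{t_i^2}+2\sum_{i<j}\frac{|g_{ij}(v)|^2}{t_it_j}.
\end{equation}
So the linear map $v\mapsto((\ell_i(v))_i,(g_{ij}(v))_{i<j})$ is injective, which proves the inequality.

Now suppose that equality holds. Then the $\ell_i$ and $g_{ij}$ are coordinates on $V$. For $s>0$, let $A_s$ be the linear map that multiplies $\ell_1$ by $s^2$, multiplies each $g_{1j}$ by $s$ and fixes the other coordinates. Then $A_se=s^2x_1+x_2+\cdots+x_d$. By \eqref{eq:norm}, $A_s$ is self-adjoint for $\langle\cdot,\cdot\rangle_e$, and $\|A_sv\|_{A_se}=\|v\|_e$.

The number $p(A_sv)/p(A_se)$ is the product of the eigenvalues of $A_sv$ along $A_se$, and each of them is bounded by this norm. Hence
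\[
|p(A_sv)|\leq s^2\|v\|_e^d,\qquad\forall s>0 .
\]
As $p(A_sv)$ is a polynomial in $s$, it must equal $s^2p(v)$. Together with $A_se\in\Lambda_{++}$, this shows that $A_s$ is an automorphism of $\Lambda_+$.

Let $\Gamma$ be the group generated by the maps $A_s$ of all frames. The derivative of $A_se$ at $s=1$ is $2x_1$, and by Lemma~\ref{lem:dec} the vector $x_1$ can be chosen on any extreme ray. These vectors span $V$. By the inverse function theorem, the orbit $\Gamma e$ contains a neighbourhood of $e$.

We identify $V^*$ with $V$ through $\langle\cdot,\cdot\rangle_e$. The generators of $\Gamma$ are self-adjoint, so $\Gamma$ also preserves $\Lambda_+^*$. Moreover, $e$ is interior to $\Lambda_+^*$, because $\langle e,v\rangle_e=\tr(v)$.

Let $\cK$ be either $\Lambda_+$ or $\Lambda_+^*$. The Thompson metric \cite{Th63} on the interior of $\cK$ is $\Gamma$-invariant and induces the usual topology. So $\Gamma e$ contains a ball of a fixed radius around each of its points. It is therefore open and closed in the interior of $\cK$, and hence equal to it. Thus $\Lambda_+=\Lambda_+^*$ and $\Gamma$ is transitive on $\Lambda_{++}$, that is, $\Lambda_+$ is symmetric.

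Finally, in the notation of Example~\ref{ex:sym}, a symmetric cone has dimension $d+\sum_ka_k\binom{d_k}2$ and $\nu=\max_ka_k$. This dimension equals $d+\nu\binom d2$ exactly when there is a single factor or all the $a_k$ vanish.
\end{proof}

By the classification of symmetric cones \cite[Chapter~V]{FK94}, the inequality is therefore strict whenever $d\geq3$ and $\nu\notin\{0,1,2,4,8\}$.

\section{Some open questions}\label{sec:conc}

We have seen that the Peirce number decides whether a ROG hyperbolicity cone comes from real or complex matrices, and that it does not decide this for quaternionic matrices. Our arguments leave the following questions open.

\begin{itemize}
\item \emph{Is every ROG hyperbolicity cone with $\nu=3$ ROG spectrahedral over $\HH$?} This is the only value between those covered by Theorems~\ref{theo:main} and \ref{theo:quat}. Our proof uses unique factorization in Lemma~\ref{lem:lift} and Proposition~\ref{prop:square}, so it does not carry over to quaternions.
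\item \emph{Which cones have $\nu=2$?} By Theorem~\ref{theo:main}, this is now a question about complex Hermitian matrices. It asks for a Hermitian counterpart of the classification in \cite{BSV17}.
\item \emph{For which ROG cones is some power of $p$ a definite determinant?} By Theorem~\ref{theo:quat}, the Peirce number alone does not settle this. It would be interesting to know whether it suffices to test the cones of some bounded degree that are obtained by taking faces and contractions.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AV21} A.~Al Ahmadieh and C.~Vinzant. Characterizing principal minors of symmetric matrices via determinantal multiaffine polynomials. arXiv:2105.13444, 2021.

\bibitem{AV22} A.~Al Ahmadieh and C.~Vinzant. Determinantal representations and the image of the principal minor map. arXiv:2205.05267, 2022.

\bibitem{AKW22} C.~J. Argue, F.~K\i l\i n\c{c}-Karzan, and A.~L. Wang. Necessary and sufficient conditions for rank-one-generated cones. {\em Mathematics of Operations Research}, 2022. arXiv:2007.07433.

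\bibitem{BSV17} G.~Blekherman, R.~Sinn, and M.~Velasco. Do sums of squares dream of free resolutions? {\em SIAM Journal on Applied Algebra and Geometry}, 1:175--199, 2017. arXiv:1607.03551.

\bibitem{BCR98} J.~Bochnak, M.~Coste, and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, 1998.

\bibitem{Br11} P.~Br\"and\'en. Obstructions to determinantal representability. {\em Advances in Mathematics}, 226(2):1202--1212, 2011.

\bibitem{CR06} C.~Ciliberto and F.~Russo. Varieties with minimal secant degree and linear systems of maximal dimension on surfaces. {\em Advances in Mathematics}, 200(1):1--50, 2006.

\bibitem{FK94} J.~Faraut and A.~Kor\'anyi. {\em Analysis on Symmetric Cones}. Clarendon Press, Oxford, 1994.

\bibitem{Gar59} L.~G{\aa}rding. An inequality for hyperbolic polynomials. {\em Journal of Mathematics and Mechanics}, 8(6):957--965, 1959.

\bibitem{GIL24} J.~Gouveia, M.~Ito, and B.~F. Louren\c{c}o. Minimal hyperbolic polynomials and ranks of homogeneous cones. arXiv:2404.03860, 2024.

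\bibitem{Gu97} O.~G\"uler. Hyperbolic polynomials and interior point methods for convex programming. {\em Mathematics of Operations Research}, 22(2):350--377, 1997.

\bibitem{HV07} J.~W. Helton and V.~Vinnikov. Linear matrix inequality representation of sets. {\em Communications on Pure and Applied Mathematics}, 60(5):654--674, 2007.

\bibitem{Hd16} R.~Hildebrand. Spectrahedral cones generated by rank 1 matrices. {\em Journal of Global Optimization}, 64(2):349--397, 2016. arXiv:1409.4781.

\bibitem{IL23} M.~Ito and B.~F. Louren\c{c}o. Automorphisms of rank-one generated hyperbolicity cones and their derivative relaxations. arXiv:2207.11986, 2022.

\bibitem{KN26} M.~Kummer and T.~Netzer. The generalized Lax conjecture for strictly hyperbolic polynomials. arXiv:2609.24542, 2026.

\bibitem{KPV15} M.~Kummer, D.~Plaumann, and C.~Vinzant. Hyperbolic polynomials, interlacers, and sums of squares. {\em Mathematical Programming}, 153(1):223--245, 2015. arXiv:1212.6696.

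\bibitem{Ne26} T.~Netzer. Clifford realizations of hyperbolic cubics. arXiv:2609.12957, 2026.

\bibitem{Nu68} W.~Nuij. A note on hyperbolic polynomials. {\em Mathematica Scandinavica}, 23:69--72, 1968.

\bibitem{OA1} OpenAI. A nonspectrahedral hyperbolicity cone. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{OA2} OpenAI. Hyperbolicity cones without semidefinite lifts. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Re06} J.~Renegar. Hyperbolic programs, and their derivative relaxations. {\em Foundations of Computational Mathematics}, 6(1):59--79, 2006.

\bibitem{SC23} J.~Saunderson and V.~Chandrasekaran. Terracini convexity. {\em Mathematical Programming}, 198:399--441, 2023.

\bibitem{Th63} A.~C. Thompson. On certain contraction mappings in a partially ordered vector space. {\em Proceedings of the American Mathematical Society}, 14:438--443, 1963.

\bibitem{Tu58} W.~T. Tutte. A homotopy theorem for matroids, I, II. {\em Transactions of the American Mathematical Society}, 88:144--174, 1958.

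\bibitem{We26} D.~Wei. Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. arXiv:2609.31592, 2026.

\end{thebibliography}
\end{document}
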